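# Limit points of generalized Bayesian learning with several optimal hypotheses

Claude

*Autonomous unpublished manuscript*

## Abstract

When the optimal hypothesis is not unique, the generalized posterior concentrates on the optimal set but keeps moving inside it. We ask how many hypotheses can share its mass infinitely often. For losses in general position the answer is three. More precisely, the probability that small neighborhoods of $k+1$ hypotheses have comparable posterior mass is $O(n^{-k/2})$, uniformly over all priors and without entropy, moment or Bernstein conditions. For Donsker classes we prove a matching lower bound. Under prior mass, identifiability and non-arithmeticity conditions, the limit points of the posterior are then exactly the measures with at most three atoms on the optimal set, even if that set is a continuum. For Bayesian linear regression with $t$-distributed errors, three becomes two when the degrees of freedom fall below $2$.

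**Keywords:** Bayesian learning, non-unique minimizers, Bayes factors, recurrence, heavy-tailed loss

## 1. Introduction

Posterior concentration theorems locate a set that eventually holds almost all of the posterior mass. If the risk has a single minimizer, this determines the limit of the posterior and of its mean. On a non-convex hypothesis class there may be many minimizers, and concentration leaves the limit undetermined.

Ho, Nguyen, Dinh and Nguyen [1] studied this situation. They allow an uncountable class of irregular shape, heavy-tailed losses and several optimal hypotheses, and they obtain fast rates for the generalized Bayes estimator, which is the posterior mean. This estimator lies in the convex hull of the class. If the risk is strictly convex, a proper average of distinct optimal hypotheses beats every member of the class. This suggests a question: *which averages of optimal hypotheses does the estimator keep returning to?*

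We show that, under natural conditions, it returns to every average of three optimal hypotheses and to nothing else. The upper bound holds for every prior and uses no moment of the loss. The converse holds for prior mass exponents $\kappa<1$ and can fail for $\kappa>1$. We then treat linear regression with $t$-distributed errors, where the answer depends on the tails.

**Related work.** Berk [2] proved concentration on the optimal set and showed that the posterior can oscillate between two of its points. Yang and Zhu [3] and Huggins and Miller [4] showed that, among finitely many tied models, one randomly chosen model takes almost all of the mass at a typical large sample size. Nagayasu and Watanabe [5] expanded the free energy of analytic models with several optimal distributions. These expansions and distributional limits do not detect the rare sample sizes that produce non-degenerate limit points.

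More recently, Jin [6] determined which best-fitting parameters of an analytic model retain posterior mass. Mildner [7] proved almost sure contraction of Gibbs posteriors on general spaces. Section 3.2.1 of [7] describes the weak limiting behavior as open when there are three or more minimizers and the prior is non-atomic.

The closest idea is due to Blume and Easley [8]. They decide the survival of finitely many equally accurate traders through the recurrence or transience of a random walk of log-odds. That argument applies to a finite hypothesis class. For an infinite class, the log-odds of two regions are not a random walk, and the correction can be unbounded and have no Laplace expansion. Our contribution is a pair of local estimates that survive this correction. The upper one extends the classical concentration function bound for sums [9] to log Bayes factors.

## 2. Mathematical framework

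Let $Z,Z_1,Z_2,\dots$ be i.i.d. with law $P$. Let $\mathcal H$ be a separable metric space, $\ell(z,h)$ a jointly measurable real loss, and $\mu$ a prior. The generalized posterior is
$$\Pi_n(dh)\propto e^{-n\ell_n(h)}\mu(dh),\qquad \ell_n(h)=\frac1n\sum_{i=1}^n\ell(Z_i,h).$$
When $\mathcal H$ is a bounded subset of $L_2(\mathcal X,\zeta)$, as in [1], the generalized Bayes estimator is $\hat h_n=\int h\,d\Pi_n$.

A *limit point* is a probability measure that is the weak limit of a subsequence of $(\Pi_n)$. By the Hewitt–Savage zero-one law, each set in a countable base of the weak topology is visited infinitely often with probability $0$ or $1$. So the limit points almost surely form a deterministic closed set $\Lambda$.

**Assumption 1 (Continuity in probability).** If $h_m\to h$, then $\ell(Z,h_m)\to\ell(Z,h)$ in probability.

This is automatic if distance is measured by $\mathbb E\min\{1,|\ell(Z,h)-\ell(Z,h')|\}$. It allows discontinuous losses such as the 0–1 loss.

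**Assumption 2 (Finite envelope).** There is a finite measurable function $F$ with $|\ell(z,h)|\le F(z)$ for all $z$ and $h$.

The upper bound needs nothing more. For the converse, write $R(h)=\mathbb E\ell(Z,h)$, $\gamma^*=\inf R$ and $\mathcal H_\gamma=\{R\le\gamma\}$. Let $K=\mathcal H_{\gamma^*}$ be the optimal set, and let $B(h,\rho)$ denote an open ball in $\mathcal H$.

**Assumption 3 (Donsker class).** $\mathcal H$ is compact, $\mathbb EF(Z)^2<\infty$, and $\{\ell(\cdot,h):h\in\mathcal H\}$ is $P$-Donsker.

Subject to the usual measurability conditions, the entropy and envelope assumptions of [1] imply the Donsker property [10, Theorem 2.5.2]. Under Assumptions 1–3, the map $h\mapsto\ell(\cdot,h)$ is continuous into $L_2(P)$. Hence $R$ is continuous and $K$ is compact and nonempty.

**Assumption 4 (Prior mass).** For all $h\in K$ and $\rho>0$,
$$\epsilon\log\mu\big(B(h,\rho)\cap\mathcal H_{\gamma^*+\epsilon}\big)\to0\quad\text{as }\epsilon\downarrow0.$$

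For a Lipschitz risk, this follows from the condition $\mu(B(h,\epsilon))\ge C_1\exp(-C_2\epsilon^{-\kappa})$ of [1] whenever $\kappa<1$.

Given hypotheses $h_0,\dots,h_k$ with $k\ge1$ and a radius $\rho$, put $U_j=B(h_j,\rho)$, $U=\bigcup_jU_j$, and
$$v(z)=\big(\ell(z,h_0)-\ell(z,h_j)\big)_{j=1}^k,\qquad L_n=\Big(\log\frac{\Pi_n(U_j)}{\Pi_n(U_0)}\Big)_{j=1}^k .$$
We use three properties of such a family.

- It is *in general position* if $\sum_j\beta_j\ell(Z,h_j)$ is not almost surely constant for any nonzero $\beta$ with $\sum_j\beta_j=0$. Equivalently, no affine hyperplane carries the law of $v(Z)$.
- It is *non-arithmetic* if no $t\neq0$ satisfies $\langle t,v(Z)\rangle\in\mathbb Z$ almost surely.
- It is *exposed* if it is the set of minimizers of some $s\in\mathcal S$. Here $\mathcal S$ is the closure in $C(K)$ of the functions $h\mapsto c+\operatorname{Cov}(\phi(Z),\ell(Z,h))$, with $c\in\mathbb R$ and $\phi\in L_2(P)$.

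Exposure says that some fluctuation of the data favors these optimal hypotheses over the others. The letters $c,C$ in estimates denote positive constants that may change from line to line.

## 3. Limit points of the posterior

The argument has two steps.

**Step 1.** We bound the probability of a tie among $k+1$ hypotheses by $Cn^{-k/2}$. This is summable for $k=3$, so four-way ties stop.

**Step 2.** We prove a lower bound of the same order. Its sum diverges for $k\le2$, and Step 1 controls the correlations, so three-way ties recur.

### 3.1. At most three hypotheses

**Theorem 1 (Probability of a tie).** *Suppose that Assumptions 1 and 2 hold and that $h_0,\dots,h_k$ are in general position. There are $\rho_0,C>0$ such that*
$$\mathbb P(|L_n-x|\le T)\le C\,T^kn^{-k/2}$$
*for all $\rho\le\rho_0$, all priors giving positive mass to each $U_j$, and all $n\ge1$, $T\ge1$, $x\in\mathbb R^k$.*

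The proofs of this theorem and of the next two lemmas are in the Appendix. The first lemma splits off bounded components of $P$, a classical device for concentration functions.

**Lemma 1.** *In the setting of Theorem 1, there are $M>0$, $p\in(0,1/(k+1))$ and probability measures $Q_0,\dots,Q_k,Q_*$ such that*
$$P=p\sum_{a=0}^kQ_a+(1-(k+1)p)\,Q_*,$$
*$Q_a(F\le M)=1$ for $0\le a\le k$, and the vectors $v_a=\int v\,dQ_a$ are affinely independent. If $\mathbb Ev(Z)=0$, the origin can be taken in the interior of their convex hull.*

Observations from $Q_*$ may be arbitrarily large, but we can absorb them into the prior. The remaining observations move the log-odds almost linearly. Write $A=2M\sqrt k$ and $V\alpha=\sum_a\alpha_av_a$.

**Lemma 2.** *For each $\delta>0$ there are $\rho_0,c,C>0$ such that the following holds for $\rho\le\rho_0$. Take any prior giving positive mass to each $U_j$. Update it with $r$ independent observations, of which $\alpha_a$ have law $Q_a$, where $\sum_{a=0}^k\alpha_a=r$. Then the change $\Delta$ in the log-odds vector satisfies*
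$$|\Delta|\le Ar,\qquad|\mathbb E\Delta-V\alpha|\le\delta r,\qquad\mathbb P(|\Delta-V\alpha|>\delta r)\le Ce^{-cr}.$$

The error $\delta r$ is far too large for a direct comparison with a random walk. It does show that two very different vectors of component counts rarely both produce a tie. On average only $O(T^k)$ count vectors produce one, and each has probability $O(n^{-k/2})$.

**Theorem 2 (Transience).** *Under Assumptions 1 and 2, and for every prior, no element of $\Lambda$ has four hypotheses in general position in its support.*

*Proof.* Attach to each quadruple in general position the open product $U_0\times\dots\times U_3$ given by Theorem 1. By separability, countably many of these products cover all such quadruples.

For each of these products, $\min_j\Pi_n(U_j)\to0$ almost surely. This is clear if some $\mu(U_j)=0$. Otherwise Theorem 1 and the Borel–Cantelli lemma give $|L_n|\to\infty$.

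If a limit point $\pi$ had such a quadruple in its support, one of the products would have $\pi(U_j)>0$ for every $j$. Along the subsequence converging to $\pi$ we would have $\liminf\Pi_n(U_j)\ge\pi(U_j)>0$, a contradiction. ∎

Thus the losses in the support of a limit point span at most a plane, modulo constants. If any four distinct hypotheses are in general position, the support has at most three points. The hypotheses need not be optimal, so the theorem also covers inconsistent posteriors.

**Remark 1.** A plane of losses can carry many points. If $\ell(z,h)=\langle z,h\rangle$, with $h$ on the unit circle and $Z$ standard normal in $\mathbb R^2$, then planar recurrence makes the prior itself a limit point.

**Remark 2.** Assumption 2 cannot be dropped. The following example is in the spirit of [11]. Let $Z$ be uniform on $[0,1)$ and $\ell(z,h)=h(z)$, with the metric of convergence in probability. Fix $[0,1]$-valued $g_0,\dots,g_3$ in general position.

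For $m\ge2$ and each union $\omega$ of $m$ dyadic intervals of length $2^{-m}$, let $g_{j,\omega}$ equal $-c_m$ on $\omega$ and $g_j$ elsewhere, where $c_m\uparrow\infty$. Give it prior weight proportional to $e^{-(m-1/2)c_m}$.

After $n$ observations, the unnormalized weight is $e^{c_n/2}$ if $m=n$ and $\omega$ contains the sample. Every other weight is at most $e^{-c_m/2}$ for $m\ge n$, and at most $e^{nc_{n-1}}$ for $m<n$. If $c_m$ grows fast enough, $\Pi_n$ therefore converges to the uniform distribution on $g_0,\dots,g_3$.

### 3.2. Three hypotheses infinitely often

**Theorem 3 (Recurrence).** *Suppose that Assumptions 1–4 hold and that $h_0,\dots,h_k\in K$ are exposed and in general position.*

1. *There is $T_0\ge1$ such that, for each sufficiently small $\rho$, there are $b,c>0$ for which the event*
$$E_n=\big\{|L_n|\le T_0,\ \ \Pi_n(\mathcal H\setminus U)\le e^{-b\sqrt n}\big\}$$
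*has probability at least $c\,n^{-k/2}$ for all large $n$.*
2. *If $k\le2$, some element of $\Lambda$ has support exactly $\{h_0,\dots,h_k\}$.*
3. *If $k\le2$ and the family is non-arithmetic, $\Lambda$ contains every probability measure on $\{h_0,\dots,h_k\}$.*

Part 1 is proved in the Appendix. The central limit theorem brings the log-odds within a small multiple of $\sqrt n$ of the origin. We then choose the components of $O(\sqrt n)$ further observations so as to steer the log-odds into a bounded set. An ordinary sample reproduces the resulting counts at a cost of order $n^{-k/2}$.

The other parts use the following criterion.

**Lemma 3.** *Let $E_n$ be an event determined by $\Pi_n$. Suppose that $\mathbb P(E_n)\ge cp_n$ for large $n$, that $\mathbb P(E_{n+m}\mid Z_1,\dots,Z_n)\le Cp_m$ for all $n,m\ge1$, and that $\sum p_n=\infty$. Then $E_n$ occurs infinitely often almost surely.*

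*Proof.* Let $N_n=\sum_{i\le n}\mathbf 1_{E_i}$. Then $\mathbb EN_n\to\infty$ and
$$\mathbb EN_n^2\le\mathbb EN_n\Big(1+2C\sum_{m\le n}p_m\Big)=O\big((\mathbb EN_n)^2\big).$$
The Kochen–Stone inequality [12] gives $\mathbb P(E_n\text{ i.o.})\ge\limsup(\mathbb EN_n)^2/\mathbb EN_n^2>0$. By the Hewitt–Savage law this probability is $1$. ∎

*Proof of parts 2 and 3.* Given the first $n$ observations, $\Pi_{n+m}$ is a posterior with prior $\Pi_n$. Since Theorem 1 is uniform in the prior, Lemma 3 applies with $p_n=n^{-k/2}$.

Let $\pi_x\propto\delta_{h_0}+\sum_{j\ge1}e^{x_j}\delta_{h_j}$. Take $\rho\to0$ along a sequence. As $T_0$ does not depend on $\rho$, a diagonal subsequence of $(\Pi_n)$ converges to some $\pi_x$ with $|x|\le T_0$. This proves part 2.

The set $\Lambda_0=\{x:\pi_x\in\Lambda\}$ is therefore closed and nonempty. Fix $x\in\Lambda_0$, and let $\Pi_n'$ be the posterior based on $Z_2,\dots,Z_n$. For almost every $(Z_2,Z_3,\dots)$, a subsequence of $(\Pi'_n)$ converges to $\pi_x$. Fix such data, and couple $H_n\sim\Pi_n'$ and $H\sim\pi_x$ so that $H_n\to H$ along the subsequence.

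By Assumption 1, there is a further subsequence along which $\ell(z,H_n)\to\ell(z,H)$ in probability for $P$-almost every $z$. These variables are bounded by $F(z)$. So the update of $\Pi'_n$ by $z$ converges to the update of $\pi_x$, which is $\pi_{x+v(z)}$. Taking $z=Z_1$ shows that $x+v(Z)\in\Lambda_0$ almost surely.

It follows that $\Lambda_0$ almost surely contains the path of the random walk $x+\sum_{i\le n}v(Z_i)$. By the Chung–Fuchs theorem [13], a centered, square-integrable, non-arithmetic walk in dimension at most two has a dense path. Hence $\Lambda_0=\mathbb R^k$. Part 3 follows because $\Lambda$ is closed. ∎

Say that *mixtures are identifiable* if $\int\ell(Z,h)\,\sigma(dh)$ is not almost surely constant for any nonzero finite signed measure $\sigma$ on $K$ with $\sigma(K)=0$. For finite $K$ this is general position.

**Corollary 1.** *Suppose that Assumptions 1–4 hold, $|K|\ge3$, mixtures are identifiable, and all triples of distinct points of $K$ are non-arithmetic. Then*
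$$\Lambda=\{\text{probability measures supported on at most three points of }K\}.$$
*If $\mathcal H\subset L_2(\mathcal X,\zeta)$, the limit points of $\hat h_n$ almost surely form the union $K_3$ of all triangles with vertices in $K$. If also $R$ is convex and continuous on the closed convex hull of $\mathcal H$, then almost surely*
$$\limsup_nR(\hat h_n)=\gamma^*,\qquad\liminf_nR(\hat h_n)=\min_{K_3}R .$$

*Proof.* A Donsker class is Glivenko–Cantelli. So, almost surely, $\Pi_n(R\ge\gamma^*+3\epsilon)\le e^{-n\epsilon}/\mu(\mathcal H_{\gamma^*+\epsilon})$ for large $n$, and limit points are carried by $K$. Distinct points of $K$ are in general position, so Theorem 2 gives one inclusion.

By identifiability, no nonzero signed measure annihilates $\mathcal S$. Hence $\mathcal S=C(K)$, and every triple is exposed by its distance function. Theorem 3 gives the other inclusion. The claims about $\hat h_n$ follow from the compactness of $\mathcal H$ and the continuity of the barycenter map. ∎

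For an example with a continuum of optimal hypotheses, fit the translates $g(\cdot-\theta)$ of a Lipschitz function on the circle, with the square loss and the uniform prior. Assume that no Fourier coefficient of $g$ vanishes. Let $X$ be uniform, and let $Y$ be independent noise with a density and a fourth moment. Every translate is optimal. The coefficient of $Y$ in $\int\ell\,d\sigma$ is $-2(g*\sigma)(X)$, which gives both identifiability and non-arithmeticity. So $\Lambda$ consists of all measures supported on at most three translates.

**Remark 3.** The threshold $\kappa=1$ cannot be raised. Take $\mathcal H=\{-1\}\cup[1,2]$, $\ell(z,h)=(z-h)^2/2$ and $Z\sim N(0,1)$. Let $\mu$ have an atom at $-1$, with $\mu[1,1+\epsilon]\propto\exp(-\epsilon^{-\kappa})$. The posterior odds of $[1,2]$ are at most $C\exp(3|\sum_iZ_i|-n^{\kappa/(1+\kappa)})$. For $\kappa>1$ they tend to zero almost surely, so even two-way ties stop.

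## 4. Heavy tails in Bayesian linear regression

Consider the model $Y=Xu^\circ+\xi$. The row vector $X\in\mathbb R^d$ is bounded and satisfies $\mathbb P(Xw=0)=0$ for all $w\ne0$. The error $\xi$ is independent of $X$ and has a $t$-distribution with $\nu>1$ degrees of freedom. As in [1], the analyst uses a normal likelihood:
$$\Pi_n(du)\propto\exp\Big\{-\frac12\sum_{i=1}^n(Y_i-X_iu)^2\Big\}\mu(du).$$
The support $\mathcal H$ of $\mu$ is an arbitrary compact set, which need not contain $u^\circ$.

We use the integrable loss $\frac12(Y-Xu)^2-\frac12\xi^2$, which gives the same posterior. Then $R(u)=\frac12(u-u^\circ)^\top\Sigma(u-u^\circ)$ with $\Sigma=\mathbb EX^\top X$. So $K$ consists of the points of $\mathcal H$ nearest to $u^\circ$ in this metric.

**Theorem 4.** *Let $q=3$ if $\nu\ge2$, and $q=2$ if $1<\nu<2$. Every element of $\Lambda$ is supported on at most $q$ points of $K$. If $K$ is affinely independent and Assumption 4 holds, then every such probability measure belongs to $\Lambda$.*

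The proof is in the Appendix.

**Example.** Let $\Sigma=I$ and $d\ge3$. Put the uniform prior on the union of the segments $\{u^\circ+te_j:1\le t\le2\}$, $j=1,\dots,d$. There are $d$ optimal hypotheses, and their average has squared error $1/d$. The posterior mean $\hat u_n$ almost surely behaves as follows, whatever the value of $d$.

| Degrees of freedom | Maximal number of atoms | $\liminf\lvert\hat u_n-u^\circ\rvert^2$ | $\limsup\lvert\hat u_n-u^\circ\rvert^2$ |
|---|---|---|---|
| $\nu\ge2$ | 3 | $1/3$ | 1 |
| $1<\nu<2$ | 2 | $1/2$ | 1 |

## 5. Discussions and Conclusions

Under the conditions of Corollary 1, the generalized Bayes estimator reaches only the triangles inside the convex hull of the optimal set. Even those visits are rare: the expected number of times $n\le N$ at which a given three-way tie $E_n$ occurs is of order $\log N$. By Theorem 2, no prior and no fixed tempering of the loss can make the posterior keep averaging four hypotheses in general position.

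Three questions remain open here. We have not determined $\Lambda$ when some triples are not exposed. The boundary case $\kappa=1$ is untreated. Finally, the drop from three atoms to two is proved only for $t$-distributed regression errors, where we use their representation as a normal scale mixture.

## Appendix A. Detailed proofs

### Proof of Lemma 1

Let $\mathcal C$ be the set of vectors $\int v\,dQ$, where $Q$ is a probability measure with bounded $P$-density under which $F$ is bounded. This set is convex. Conditioning $P$ on events $\{|v-y|<\epsilon,\ F\le M\}$ shows that its closure contains the support of $v(Z)$.

By general position, the closed convex hull of that support has nonempty interior, and this interior contains $\mathbb Ev(Z)$ if the mean exists. A convex subset of $\mathbb R^k$ has the same interior as its closure. So $\mathcal C$ contains the vertices $v_a$ of a suitable simplex. Choose $p$ with $p\sum_adQ_a/dP\le1/2$, and let $Q_*$ be the normalized remainder. ∎

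### Proof of Lemma 2

Each observation changes the logarithm of the unnormalized mass of $U_j$ by at most $M$. Hence $|\Delta|\le Ar$.

Call the observations $z_1,\dots,z_r$, and let $\mu_j$ be the prior conditioned on $U_j$. The $j$th coordinate of $\Delta-\sum_iv(z_i)$ is $e_j-e_0$, where
$$e_j=\log\int\exp\Big\{-\sum_i[\ell(z_i,h)-\ell(z_i,h_j)]\Big\}\mu_j(dh).$$
Put $d_j(h)=\sum_i|\ell(z_i,h)-\ell(z_i,h_j)|$. Then $|e_j|\le\log\int e^{d_j}d\mu_j$, where the bound on $-e_j$ uses Jensen's inequality.

Let $\lambda=\max\{1,8k/\delta\}$. By Assumption 1 and bounded convergence, we can choose $\rho_0$ so that
$$\int e^{\lambda|\ell(z,h)-\ell(z,h_j)|}Q_a(dz)\le e\qquad\text{for all }0\le a,j\le k\text{ and }h\in B(h_j,\rho_0).$$
Jensen's inequality, Fubini's theorem and independence give
$$\mathbb Ee^{\lambda|e_j|}\le\int\mathbb Ee^{\lambda d_j(h)}\mu_j(dh)\le e^r.$$
Thus $\mathbb E|e_j|\le r/\lambda$ and $\mathbb P(|e_j|>2r/\lambda)\le e^{-r}$.

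Consequently $|\Delta-\sum_iv(z_i)|$ has mean at most $\delta r$, and it exceeds $\delta r/2$ with probability at most $(k+1)e^{-r}$. The sum $\sum_iv(z_i)$ has mean $V\alpha$ and bounded independent terms, so Hoeffding's inequality finishes the proof. ∎

### A representation of the sample

For each $a\in\{0,\dots,k,*\}$, take an i.i.d. sequence with law $Q_a$, called stack $a$. The stacks are independent. For a count vector $N=(N_0,\dots,N_k,N_*)$, let $\Pi[N]$ be the posterior based on the first $N_a$ entries of each stack.

Let $N$ be independent of the stacks and multinomial, with $n$ trials and the weights of Lemma 1. Then $\Pi[N]$ has the law of $\Pi_n$, because the posterior ignores the order of the observations.

### Proof of Theorem 1

By affine independence, there is $\delta>0$ such that $|V\alpha|\ge2\delta|\alpha|_1$ whenever $\sum_a\alpha_a=0$. Apply Lemma 2 with this $\delta$.

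Condition on $N_*$ and on stack $*$, and absorb those observations into the prior. Let $\mathcal N_m$ be the set of nonnegative integer vectors $(N_0,\dots,N_k)$ with sum $m$, and let $f(N)$ be the corresponding log-odds vector. Define
$$S=\{N\in\mathcal N_m:|f(N)-x|\le T\},\qquad\Psi(m,T)=\mathbb E|S|.$$
We claim that $\Psi(m,T)\le CT^k$ for all $m\ge0$ and $T\ge1$, uniformly in the prior and in $x$.

Let $r_0\ge\max\{1,1/\delta\}$. Call a pair $N,N'\in\mathcal N_m$ *distant* if $r:=|N-N'|_1/2>r_0T$. If some element of $S$ has no distant partner in $S$, then $|S|\le(2r_0T+1)^k$. Therefore, in all cases,
$$|S|\le(3r_0T)^k+\#\{\text{ordered distant pairs in }S\}.$$

Write a distant pair as $N=N^-+\alpha$ and $N'=N^-+\alpha'$, where $N^-$ is the coordinatewise minimum. Then $N^-\in\mathcal N_{m-r}$ and $\alpha,\alpha'\in\mathcal N_r$. If both $N$ and $N'$ lie in $S$, two things happen.

- We have $|f(N^-)-x|\le T+Ar$.
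- Either $f(N)-f(N^-)-V\alpha$ or $f(N')-f(N^-)-V\alpha'$ has norm greater than $\delta r$. This is because $|V\alpha-V\alpha'|\ge4\delta r$, while $|f(N)-f(N')|\le2T<2\delta r$.

The first event depends only on the entries counted by $N^-$. Given those entries, Lemma 2 bounds the probability of the second by $2Ce^{-cr}$. Since $|\mathcal N_r|\le(r+1)^k$,
$$\Psi(m,T)\le(3r_0T)^k+2C\sum_{r_0T<r\le m}(r+1)^{2k}e^{-cr}\,\Psi(m-r,T+Ar).$$
Choose $r_0$ so large that $2C\sum_{r>r_0}(r+1)^{2k}e^{-cr}(1+Ar)^k\le1/2$. As $T+Ar\le T(1+Ar)$, induction on $m$ gives $\Psi(m,T)\le2(3r_0T)^k$. This proves the claim.

Given $m=n-N_*$, the actual counts are multinomial with equal weights and independent of the stacks. By Stirling's formula, each value has probability at most $C(m+1)^{-k/2}$. Hence
$$\mathbb P(|L_n-x|\le T)\le CT^k\,\mathbb E(m+1)^{-k/2}\le CT^kn^{-k/2},$$
because $m$ is binomial with parameters $n$ and $(k+1)p$. ∎

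### Proof of Theorem 3, part 1

The $h_j$ are optimal, so $\mathbb Ev(Z)=0$. By Lemma 1 there is $\theta\in(0,A]$ with $\min_a\langle y,v_a\rangle\le-2\theta|y|$ for all $y\in\mathbb R^k$. Apply Lemma 2 with $\delta=\theta$, and fix $\rho\le\rho_0$.

*A tie at scale $\sqrt n$.* Take $s\in\mathcal S$ that vanishes at the $h_j$ and is positive elsewhere on $K$. Choose $b>0$ with $s\ge4b$ on the compact set $K\setminus U$. We show that for every $\eta\in(0,b/6)$,
$$\liminf_n\mathbb P\Big(|L_n|\le6\eta\sqrt{kn},\ \ \Pi_n(\mathcal H\setminus U)\le e^{-3b\sqrt n}\Big)>0.\tag{A.1}$$

Choose $\tilde s(h)=c_0+\operatorname{Cov}(\phi(Z),\ell(Z,h))$ with $|\tilde s-s|<\eta$ on $K$, and put $\Phi_n=\sqrt n(R-\gamma^*)+\tilde s$. By continuity and compactness, for large $n$,
$$\Phi_n\ge-\eta\ \text{ on }\mathcal H,\qquad\Phi_n\ge4b-\eta\ \text{ on }\mathcal H\setminus U.$$
Assumption 4, with $\epsilon=\eta/\sqrt n$, gives $\mu(U_j\cap\{\Phi_n\le2\eta\})\ge e^{-\eta\sqrt n}$ for large $n$.

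The process $\sqrt n(\ell_n-R)$ converges weakly, in the supremum norm, to a tight centered Gaussian process. The reproducing kernel Hilbert space of the limit contains $\tilde s-c_0$. The support of a tight centered Gaussian law is the closure of that space [14]. Hence the event
$$\|\sqrt n(\ell_n-R)-(\tilde s-c_0)\|_\infty<\eta$$
has inner probability bounded away from zero for large $n$.

On this event, $n\ell_n$ is within $\eta\sqrt n$ of $\sqrt n\,\Phi_n$, up to a constant. Remove that constant. The unnormalized mass of each $U_j$ then lies in $[e^{-4\eta\sqrt n},e^{2\eta\sqrt n}]$, and that of $\mathcal H\setminus U$ is at most $e^{-(4b-2\eta)\sqrt n}$. This proves (A.1).

*Steering.* Put $r=\lfloor b\sqrt n/(2M)\rfloor$ and draw $n-r$ ordinary observations from the stacks. Let $y_0$ be their log-odds vector. Apply (A.1) with $\eta$ small. For large $n$, with probability at least some $c_1>0$, we have $|y_0|\le\theta r/4$ and the posterior mass outside $U$ is at most $e^{-3b\sqrt{n-r}}$.

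Add $r$ observations one at a time. When the log-odds vector is $y_t$, take the next unused entry of a stack $a\in\{0,\dots,k\}$ that minimizes $\langle y_t,v_a\rangle$. Given the past, this entry has law $Q_a$. Write $\mathbb E_t$ for the conditional expectation. Lemma 2 gives
$$\mathbb E_t|y_{t+1}|^2\le|y_t|^2-2\theta|y_t|+A^2 .$$
So $\mathbb E_t|y_{t+1}|\le|y_t|-\theta/2$ whenever $|y_t|\ge A^2/\theta$.

We now use the exponential drift argument of [15]. The increments are bounded by $A$, so Hoeffding's lemma with $\lambda=\theta/(2A^2)$ yields
$$\mathbb E_te^{\lambda|y_{t+1}|}\le e^{-\lambda\theta/4}e^{\lambda|y_t|}+e^{\lambda(A^2/\theta+A)}.$$
If $|y_0|\le\theta r/4$, iteration bounds $\mathbb E_0e^{\lambda|y_r|}$ by a constant depending only on $A$ and $\theta$. Hence $|y_r|\le T_0$ with conditional probability at least $1/2$, for some $T_0=T_0(A,\theta)\ge1$.

Each added observation multiplies the mass outside $U$ by at most $e^{2M}$. The final mass is thus at most $e^{2Mr-3b\sqrt{n-r}}\le e^{-b\sqrt n}$. Let $\tilde N$ be the final count vector. We have shown that $\Pi[\tilde N]$ satisfies the inequalities defining $E_n$ with probability at least $c_1/2$.

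*Return to an ordinary sample.* Let $\mathcal W$ be the set of count vectors with total $n$ that lie within $D\sqrt n$ of the multinomial mean. Since $r=O(\sqrt n)$, Chebyshev's inequality gives a constant $D$ with $\mathbb P(\tilde N\notin\mathcal W)\le c_1/4$.

Let $\mathcal E$ be the set of $N\in\mathcal W$ for which $\Pi[N]$ satisfies the inequalities defining $E_n$. It is a function of the stacks. Steering did not change $\tilde N_*$, so this count is binomial and independent of the stacks. Therefore
$$\frac{c_1}4\le\mathbb P(\tilde N\in\mathcal E)\le\sum_{N\in\mathcal W}\mathbb P(N\in\mathcal E)\,\mathbb P(\tilde N_*=N_*)\le Cn^{-1/2}\,\mathbb E|\mathcal E|.$$
By Stirling's formula, each element of $\mathcal W$ has multinomial probability at least $cn^{-(k+1)/2}$. Hence
$$\mathbb P(E_n)\ge cn^{-(k+1)/2}\,\mathbb E|\mathcal E|\ge cn^{-k/2}.\qquad∎$$

### Proof of Theorem 4

Translate so that $u^\circ=0$. With $W_n=\sum_i\xi_iX_i^\top$ and $S_n=\sum_iX_i^\top X_i$,
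$$\Pi_n(du)\propto\exp\big\{\langle W_n,u\rangle-\tfrac12u^\top S_nu\big\}\mu(du).$$
By the strong law, $W_n/n\to0$ and $S_n/n\to\Sigma$, so limit points are carried by $K$. The set $K$ is a single point or lies on an ellipsoid, so no three of its points are collinear.

*At most three atoms.* Assumptions 1 and 2 hold. By Theorem 2, it suffices to show that distinct $u_0,\dots,u_3\in K$ are in general position.

Suppose that $\beta\ne0$, $\sum\beta_j=0$, and $\sum\beta_j\ell(Z,u_j)$ is constant. The constant is $\sum\beta_jR(u_j)=0$. Since $\xi$ is non-degenerate and independent of $X$, we get $\sum\beta_ju_j=0$ and $XQX^\top=0$ almost surely, where
$$Q=\sum_j\beta_ju_ju_j^\top=\sum_j\beta_j(u_j-u_0)(u_j-u_0)^\top.$$
The four points are coplanar, so $Q$ has rank at most two. A nonzero quadratic form of rank at most two vanishes only within two linear hyperplanes, so $Q=0$.

Thus $\sum\beta_jg(u_j)=0$ for every polynomial $g$ of degree at most two. As no three of the points are collinear, for each $j$ some product of two affine functions vanishes at the other three points but not at $u_j$. Hence $\beta=0$, a contradiction.

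*The scale of the noise.* Write $\xi_i=\sqrt{\tau_i}\,G_i$, with $G_i$ standard normal and $\tau_i\sim\nu/\chi^2_\nu$ independent of it. Given all $X_i$ and $\tau_i$, we have $W_n\sim N(0,\Gamma_n)$, where $\Gamma_n=\sum\tau_iX_i^\top X_i$. Let $\lambda_n$ be the least eigenvalue of $\Gamma_n$.

Let $\psi(t)=\mathbb E\min\{1,t\tau_1\}$ for $0<t\le1$. Since $\mathbb P(\tau_1>y)\asymp y^{-\nu/2}$ for $y\ge1$, the order of $\psi$ is as follows, and we define $a_n$ accordingly.

| | $\nu>2$ | $\nu=2$ | $1<\nu<2$ |
|---|---|---|---|
| order of $\psi(t)$ | $t$ | $t\log(e/t)$ | $t^{\nu/2}$ |
| $a_n$ | $\sqrt n$ | $\sqrt{n\log(en)}$ | $n^{1/\nu}$ |

In each case, $\mathbb P(\sum\tau_i\ge Da_n^2)\le n\psi(a_n^{-2}/D)$, which tends to zero as $D\to\infty$, uniformly in $n$. Also $n\psi(y/a_n^2)\ge c\sqrt y$ for $1\le y\le a_n^2$.

Take small balls $B_1,\dots,B_d$ around linearly independent points of the support of $X$. There is $c_0>0$ such that every unit vector $w$ satisfies $(xw)^2\ge c_0$ for all $x$ in one of these balls. Hence $\lambda_n\ge c_0\min_lV_l$, where $V_l=\sum_i\tau_i\mathbf 1\{X_i\in B_l\}$. Moreover
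$$\mathbb P(V_l\le1/t)\le e\,\mathbb Ee^{-tV_l}\le e^{1-cn\psi(t)}.$$
So $\mathbb P(\lambda_n\le c_0a_n^2/y)\le Ce^{-c\sqrt y}$ for $1\le y\le a_n^2$. Summing over dyadic $y$ gives, for each fixed $m$,
$$\mathbb E\min\{1,\lambda_n^{-m/2}\}\le Ca_n^{-m}.\tag{A.2}$$
These tail bounds and Chebyshev's inequality also give a constant $D$ such that, for large $n$, with probability at least $1/2$,
$$D^{-1}a_n^2I\preceq\Gamma_n\preceq Da_n^2I,\qquad\|S_n-n\Sigma\|\le D\sqrt n.\tag{A.3}$$

*Upper bound for ties.* Let $u_0,\dots,u_m\in\mathcal H$ be affinely independent. Let $J$ be the matrix with rows $(u_j-u_0)^\top$, and put $J^+=J^\top(JJ^\top)^{-1}$.

Given $S_n$, write $L_n=f(W_n)$. The gradient of $f_j$ is the difference between the means of a measure on $U_j$ and a measure on $U_0$. It is therefore within $2\rho$ of $u_j-u_0$. For small $\rho$, depending only on $J$, the map $y\mapsto f(w+J^+y)-y$ is $\frac12$-Lipschitz for every $w$. Consequently
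$$y\mapsto f(w+J^+y)\text{ is a bijection of }\mathbb R^m\text{ that scales distances by factors in }[\tfrac12,\tfrac32].\tag{A.4}$$

Conditionally on all $X_i$ and $\tau_i$, the vector $W_n$ has the law of $\sqrt{\lambda_n}\,G+G'$, where $G$ is standard normal and $G'$ is independent of it. Condition also on $G'$ and on the projection of $G$ onto $\ker J$. Then $W_n=w+J^+y$, where $w$ is fixed and $y=\sqrt{\lambda_n}JG$ has density at most $C\lambda_n^{-m/2}$ if $\lambda_n>0$. By (A.4) and (A.2),
$$\mathbb P(|L_n-x|\le T)\le C_Ta_n^{-m},\tag{A.5}$$
uniformly in $x$ and in the prior.

If $\nu<2$, this bound is summable for $m=2$. Any three distinct points of $K$ are affinely independent, so the proof of Theorem 2 now excludes three support points.

*Lower bound for ties.* Let $K=\{u_0,\dots,u_m\}$ be affinely independent, listed in any order. The case $m=0$ is trivial, so let $m\ge1$ and $k=\min\{m,q-1\}$. Take $\rho$ small enough that (A.4) holds for both $u_0,\dots,u_m$ and $u_0,\dots,u_k$, and that the $U_j$ are disjoint. For $x\in\mathbb R^k$ and $T>0$, set
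$$\mathcal B_n=\{y\in\mathbb R^k:|y-x|\le T\}\times[-2a_n,-a_n]^{m-k},\qquad E_n=\{L_n\in\mathcal B_n\}.$$

On the event (A.3), Assumption 4 gives $\log\int_{U_j}e^{-u^\top S_nu/2}d\mu=-n\gamma^*+O(\sqrt n)$ for each $j$. Hence $|f(0)|\le Ca_n$. Since $f$ is uniformly Lipschitz, $|f(w)|\le Ca_n$ for $|w|\le a_n$.

Let $w\in\ker J$ with $|w|\le a_n$. By (A.4), the set $\{y:f(w+J^+y)\in\mathcal B_n\}$ has volume at least $ca_n^{m-k}$ and lies in $\{|y|\le Ca_n\}$. On (A.3), the conditional density of $W_n$ is at least $ca_n^{-d}$ at all the corresponding points $w+J^+y$. Integrating over $y$ and $w$,
$$\mathbb P(E_n)\ge c\,a_n^{-d}\,a_n^{d-m}\,a_n^{m-k}=c\,a_n^{-k}.$$

In every case $\sum_na_n^{-k}=\infty$. In the critical case $\nu=2$, $k=2$, the terms are $1/(n\log(en))$. The bound (A.5) for $u_0,\dots,u_k$ supplies the remaining hypothesis of Lemma 3. So $E_n$ occurs infinitely often almost surely.

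Limit points are carried by $K$, and on $E_n$ we have $\Pi_n(U_j)\le e^{-a_n}$ for $j>k$. Hence $\Lambda$ contains a measure on $\{u_0,\dots,u_k\}$ whose log-odds are within $T$ of $x$. Since $x$, $T$ and the ordering of $K$ are arbitrary and $\Lambda$ is closed, the theorem follows. ∎
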